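\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{orig}{Original statement}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hR}{\hat{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof, and the exact scope, of the impossibility theorem for anytime bandit policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Salomon and Audibert according to which an anytime bandit policy cannot keep its regret of order $\log n$ with a failure probability that decays faster than every power of $1/\log n$. The theorem is false under its printed hypotheses, as a two-armed example shows. We prove its full conclusion with a finite Kullback--Leibler divergence in place of the non-singularity hypothesis, and we show that no weaker hypothesis can take this place. The proof splits one moment of the likelihood ratio into two terms, and bounds them by the inequalities of Jensen and Cauchy--Schwarz. The resulting inequality also characterizes, for a given pair of environments, the attainable deviation rates of the sampling times. The impossibility for arbitrary rewards in $[0,1]$ is recovered unchanged.
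\end{abstract}

\end{frontmatter}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms whose reward distributions are unknown. The regret after $n$ rounds compares the rewards collected with those of the best arm. Good policies keep its expectation of order $\log n$ \citep{LaiRo85,AuCeFi02}. An agent who plays only once would like this bound to hold with high probability as well.

\citet{AMS09} obtained it with probability $1-1/n$ by a policy that is told $n$ in advance, and left open the case of anytime policies, which are not. \citet{SA11} gave a negative answer. Their main result (Theorem 3.3 there\footnote{Statements and numbers are those of the arXiv version. We have not checked the conference and journal versions.}) asserts that two environments that are hard to tell apart are enough to rule out any failure probability that decays faster than all powers of $1/\log n$. Its proof changes measure on an event where each of the successive likelihood ratios is bounded below.

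Later lower bounds on the tail of the regret follow the change of measure of \citet{LaiRo85}. \citet{FG21} treat asymptotically optimal policies and the trade-off between tail and expectation (see also \citet{PA26}), and \citet{SZZ23} quantify the cost of an unknown horizon under Gaussian noise. Another standard route combines the chain rule and the data-processing inequality for the Kullback--Leibler divergence \citep{KCG16,GMS19}. These techniques could be adapted to give our Theorem \ref{th:main}, but bounds in terms of this divergence are void when it is infinite, a case that the original statement allows.

Our purpose is to give a simpler proof of the theorem of \citet{SA11}. It cannot be proved exactly as printed, because it has a counterexample (Proposition \ref{prop:counter}), which to our knowledge has not been pointed out before. We prove the same conclusion under a corrected hypothesis (Theorem \ref{th:main}), and we show that this hypothesis is necessary (Corollary \ref{cor:three}). The proof rests on a single inequality (Proposition \ref{prop:key}). It involves no truncation of the likelihood ratio, no law of large numbers and no chain rule, and it reaches the regret through one application of Hoeffding's inequality. Moreover, whenever the original statement happens to be true for a particular pair of environments and a particular rate, even with an infinite divergence, the same inequality proves its claim on the sampling times (Theorem \ref{th:converse}).

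Two ingredients are borrowed. The idea of watching the policy at a time $N$ of order $\log n$, and of changing measure on $O(\log N)$ rewards only, is that of \citet{SA11}. Fractional moments of a likelihood ratio are a classical tool of hypothesis testing \citep{Che52}: our splitting is a weak form of the data-processing inequality for R\'enyi divergences \citep{vEH14}, and an exponent tuned to the error probabilities appears for instance in \citet{PJL24}.

Section \ref{sec:setup} fixes the notation. Section \ref{sec:imp} contains the counterexample and the impossibility result, and Section \ref{sec:pos} its converse. Proofs are gathered in Section \ref{sec:proofs}. The impossibility result is entirely proved in Sections \ref{sec:proofRT} and \ref{sec:proofmain}. The remaining proofs only serve to show that it cannot be strengthened.

\section{Problem setup and definitions}\label{sec:setup}

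We keep the framework of \citet{SA11}. An environment is a tuple $\theta=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$, with $K\ge2$, and the agent knows a set $\Theta$ that contains it. Under $\P_\theta$, the rewards $X_{\ell,i}$ ($1\le\ell\le K$, $i\ge1$) are independent and $X_{\ell,i}$ has law $\nu_\ell$. The $i$-th pull of arm $\ell$ pays $X_{\ell,i}$. An \emph{anytime policy} selects the arm $I_t$ of round $t$ from the past observations, and possibly from an independent random seed, without reference to a horizon. All policies below are anytime.

Let $T_\ell(n)$ be the number of pulls of arm $\ell$ in the first $n$ rounds, $\mu_\ell$ its mean, and $\hX_{\ell,u}$ the average of its first $u$ rewards. As in \cite{SA11}, environments with several optimal arms are left out. The best arm is denoted by $k^*$, and we set $\Delta_\ell=\mu_{k^*}-\mu_\ell$ and $\Delta=\min_{\ell\ne k^*}\Delta_\ell>0$. With $U_n=n-T_{k^*}(n)$ the number of suboptimal pulls, the regret is
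\begin{equation}\label{eq:regret}
\hR_n=\sum_{t=1}^n X_{k^*,t}-\sum_{t=1}^n X_{I_t,T_{I_t}(t)}
=\sum_{i=n-U_n+1}^n X_{k^*,i}-\sum_{\ell\ne k^*}\sum_{i=1}^{T_\ell(n)}X_{\ell,i}.
\end{equation}

\begin{defi}[\cite{SA11}]
Let $f:\N\to(0,+\infty)$. A policy is $f$-w$\cT$ if each $\theta\in\Theta$ admits constants $C,\tC>0$ such that
$$\forall n\ge2,\ \forall\ell\ne k^*,\quad \P_\theta\Big(T_\ell(n)\ge C\frac{\log n}{\Delta_\ell^2}\Big)\le\frac{\tC}{f(n)}.$$
It is $f$-w$\cR$ if each $\theta\in\Theta$ admits constants $C,\tC>0$ such that
$$\forall n\ge2,\quad \P_\theta\Big(\hR_n\ge C\frac{\log n}{\Delta}\Big)\le\frac{\tC}{f(n)}.$$
When the constants can be chosen independently of $\theta$, the policy is called $f$-$\cT$, respectively $f$-$\cR$.
\end{defi}

The weak and uniform notions coincide when $\Theta$ is finite. By a union bound, a policy is $f$-w$\cT$ if and only if each $\theta\in\Theta$ admits a constant $A\ge1$ such that
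\begin{equation}\label{eq:wT}
\forall n\ge2,\quad \P_\theta(U_n>A\log n)\le\frac{A}{f(n)}.
\end{equation}

We say that $f$ is \emph{at most polynomial} if, for some $\beta>0$, $f(n)\le n^\beta$ for all $n\ge2$. We say that $f$ is \emph{superpolylogarithmic} if $f(n)/(\log n)^\alpha\to+\infty$ for every $\alpha>0$, or equivalently if $\log f(n)/\log\log n\to+\infty$.

The next statement is part of Proposition 2.1 of \cite{SA11}. We give it a shorter proof in Section \ref{sec:proofRT}.

\begin{prop}\label{prop:RT}
If $f$ is at most polynomial, a policy is $f$-w$\cR$ if and only if it is $f$-w$\cT$.
\end{prop}

\section{Impossibility result}\label{sec:imp}

Consider two environments $\theta=(\nu_1,\dots,\nu_K)$ and $\tth=(\tnu_1,\dots,\tnu_K)$ of $\Theta$, an arm $k$, and the conditions
\begin{itemize}
\item[(a)] $\nu_k=\tnu_k$,
\item[(b)] arm $k$ is the best one in $\theta$, and another arm is the best one in $\tth$,
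\item[(c)] $\P_{\tth}\big(\frac{d\nu_\ell}{d\tnu_\ell}(X_{\ell,1})>0\big)>0$ for all $\ell\ne k$.
\end{itemize}
By (a) and (b), an agent who believes in $\theta$ pulls an arm that can never reveal the mistake. Condition (c) means that $\nu_\ell$ and $\tnu_\ell$ are not mutually singular. Theorem 3.3 of \cite{SA11} is the following.

\begin{orig}
If $f$ is superpolylogarithmic and (a), (b), (c) hold, then no anytime policy is $f$-w$\cT$, and none is $f$-$\cR$.
\end{orig}

Condition (c) is too weak, because it allows a reward that is frequent in $\theta$ to be impossible in $\tth$. Write $\delta_x$ for a Dirac mass and $Ber(p)$ for a Bernoulli law.

\begin{prop}\label{prop:counter}
Let $\theta=(\delta_{3/4},Ber(1/2))$, $\tth=(\delta_{3/4},\delta_1)$ and $\Theta=\{\theta,\tth\}$. Then (a), (b), (c) hold with $k=1$. Yet there is an anytime policy that is $n^\beta$-$\cT$ for every $\beta>0$, and $f$-$\cR$ for every $f$.
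\end{prop}

\begin{proof}
Conditions (a) and (b) are clear, and (c) holds because $\frac{d\nu_2}{d\tnu_2}(1)=\frac12$. Pull arm 2 until it pays 0, and arm 1 from then on. In $\tth$ we have $U_n=\hR_n=0$. In $\theta$ we have $\P_\theta(U_n>x)\le2^{1-x}$, and $\hR_n\le3/4$ since at most one pull pays less than $3/4$.
\end{proof}

The gap in \cite[Section 7.2]{SA11} lies in the choice of $n$. In the notation used there, it requires $a^t>(K-1)\tC/f(N)$ with $t=\lfloor C\log N\rfloor$, and this can fail for all large $N$ when $a<1$. The argument is correct when one can take $a=1$, that is when the likelihood ratios are bounded below. That case suffices for the corollary drawn in \cite{SA11}, restated below as Corollary \ref{cor:main}.

To correct the statement, let $p_\ell$ and $\tp_\ell=1-p_\ell$ be the densities of $\nu_\ell$ and $\tnu_\ell$ with respect to $\nu_\ell+\tnu_\ell$. For $m\ge0$ and $0<s\le1$, set
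$$Z_m=\prod_{i=1}^m\prod_{\ell\ne k}\frac{\tp_\ell}{p_\ell}(X_{\ell,i}),\qquad h(s)=\E_\theta Z_1^s,\qquad D=-\E_\theta\log Z_1 .$$
The factors of $Z_m$ are almost surely finite under $\P_\theta$ and almost surely positive under $\P_{\tth}$, so the product is well defined in both cases. The number $D\in[0,+\infty]$ is the sum over $\ell\ne k$ of the Kullback--Leibler divergences $\mathrm{KL}(\nu_\ell,\tnu_\ell)$. Since $\E_\theta Z_1\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e^{-sD}\le h(s)\le1.
\end{equation}
Condition (c) amounts to $h(s)>0$, so it is implied by $D<+\infty$.

\begin{theo}\label{th:main}
Let $f$ be superpolylogarithmic. Assume that (a) and (b) hold, together with
\begin{itemize}
\item[(c$^*$)] $\mathrm{KL}(\nu_\ell,\tnu_\ell)<+\infty$ for all $\ell\ne k$.
\end{itemize}
Then no anytime policy is $f$-w$\cT$ or $f$-w$\cR$. In particular, none is $f$-$\cR$.
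\end{theo}

The theorem is a special case of the following constraint, in which nothing is assumed on $f$ or on the divergences.

\begin{prop}\label{prop:key}
Assume (a) and (b). If some anytime policy is $f$-w$\cT$, then there is a constant $C\ge3$ such that
\begin{equation}\label{eq:star}
\begin{gathered}
h(s)^{C\log N}\le C\big(f(n)^{-s}+f(N)^{-1/2}\big)\\
\text{for all $s\in(0,1/2]$ and all integers $n\ge2$, $N\in[C\log n,\,n]$.}
\end{gathered}\tag{$\star$}
\end{equation}
\end{prop}

Here is the idea of the proof. Let $B$ be the event that at most $m\approx\log N$ of the first $N$ pulls go to arms other than $k$. A good policy makes $B$ likely in $\theta$. It also makes $B$ very unlikely in $\tth$, where $B$ already exhausts the suboptimal pulls allowed up to time $n$. Hence neither $B$ nor its complement contributes much to $\E_\theta Z_m^s=h(s)^m$. But for $s\approx1/m$, this moment stays bounded away from zero by \eqref{eq:jensen}.

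For example, the environments $\theta=(\delta_{1/2},\delta_0,\dots,\delta_0)$ and $\tth=(\delta_{1/2},Ber(3/4),\delta_0,\dots,\delta_0)$ satisfy (a), (b) and (c$^*$) with $k=1$ and $D=\log4$. We thus recover the answer of \cite[Corollary 3.4]{SA11} to the question of \cite{AMS09}.

\begin{coro}\label{cor:main}
If $\Theta$ consists of all $K$-tuples of distributions on $[0,1]$ and $f$ is superpolylogarithmic, no anytime policy is $f$-$\cR$.
\end{coro}

\section{Positive results}\label{sec:pos}

We now show that nothing has been lost in Section \ref{sec:imp}. An impossibility holds for every set $\Theta$ containing $\theta$ and $\tth$ exactly when it holds for $\Theta=\{\theta,\tth\}$, so we restrict attention to this set. Let $j$ be the best arm of $\tth$, and $\tmu_j$ its mean there. Conditions (a) and (b) give $\mu_j<\mu_k<\tmu_j$. Given $f$ and $C$, define the nondecreasing threshold
$$F(t)=\max\big(\{1\}\cup\{f(n):n\ge2,\ C\log n\le t\}\big).$$
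A \emph{sweep} is a block of $K-1$ rounds in which each arm other than $k$ is pulled once.

The policy is described in Figure \ref{fig:policy}. Its first rule is a one-sided sequential likelihood ratio test \citep{Wal45}. Its second rule compares an empirical mean with a known level, in the spirit of the policies of \cite{SA11,BPR13} for a known best mean.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small
Begin with one sweep. At each later round $t$ where no sweep is in progress, let $r$ be the number of sweeps made so far, and apply the first rule that fits:
\begin{enumerate}
\item if $Z_r\le1/F(t)$, pull arm $k$;
\item if $\hX_{j,T_j(t-1)}>\mu_k$, pull arm $j$;
\item otherwise, start a new sweep.
\end{enumerate}
\end{minipage}}
\caption{An anytime policy for two environments.}\label{fig:policy}
\end{figure}

\begin{theo}\label{th:converse}
Let $\Theta=\{\theta,\tth\}$ satisfy (a), (b), (c), and let $f:\N\to(0,+\infty)$. An $f$-w$\cT$ anytime policy exists if and only if \eqref{eq:star} holds for some $C\ge3$. In that case $f$ is at most polynomial, and the policy of Figure \ref{fig:policy} is both $f$-$\cT$ and $f$-$\cR$.
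\end{theo}

Thus, for any $\theta$, $\tth$ and $f$ allowed by the original statement, either Proposition \ref{prop:key} rules out $f$-w$\cT$ policies, or both conclusions of that statement are false. By Proposition \ref{prop:RT}, the same criterion decides the existence of $f$-$\cR$ policies when $f$ is at most polynomial. For larger $f$, regret and sampling times may behave differently, as in Proposition \ref{prop:counter}. Theorem \ref{th:main} still applies there, but we claim no exact criterion for the regret.

The criterion becomes explicit in the two cases of main interest.

\begin{coro}\label{cor:three}
Let $\Theta=\{\theta,\tth\}$ satisfy (a), (b), (c). The conclusion of the original statement holds
\begin{itemize}
\item[(i)] for every superpolylogarithmic $f$ if and only if (c$^*$) holds;
\item[(ii)] for $f(n)=n^\beta$, with a given $\beta>0$, if and only if $\nu_\ell$ is absolutely continuous with respect to $\tnu_\ell$ for all $\ell\ne k$.
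\end{itemize}
\end{coro}

\section{Proofs}\label{sec:proofs}

We use Hoeffding's inequality \citep{Hoe63} in the following form. If $S$ is a sum of $u$ independent variables, each with values in an interval of length 1, then for $y\ge0$ both $\P(S-\E S\ge y)$ and $\P(S-\E S\le-y)$ are at most $e^{-2y^2/u}$.

\subsection{Proof of Proposition \ref{prop:RT}}\label{sec:proofRT}

By \eqref{eq:regret} we have $\hR_n\le U_n$, so \eqref{eq:wT} implies that the policy is $f$-w$\cR$.

Conversely, let $x>0$ and fix nonnegative integers $(t_\ell)_{\ell\ne k^*}$ with sum $u\in[x,n]$. When $T_\ell(n)=t_\ell$ for all $\ell\ne k^*$, the regret equals
$$\sum_{i=n-u+1}^nX_{k^*,i}-\sum_{\ell\ne k^*}\sum_{i=1}^{t_\ell}X_{\ell,i}.$$
This fixed sum has $2u$ independent terms and mean at least $\Delta u$. It is therefore below $\Delta u/2$ with probability at most $e^{-\Delta^2u/4}$. A union bound over $(t_\ell)$ gives
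$$\P_\theta\Big(U_n\ge x,\ \hR_n<\frac{\Delta x}2\Big)\le\sum_{u\ge x}(u+1)^Ke^{-\Delta^2u/4}\le Me^{-\Delta^2x/8},$$
where $M$ depends only on $K$ and $\Delta$. Suppose that the policy is $f$-w$\cR$ with constants $C,\tC$, and that $f(n)\le n^\beta$. For $x=\max(2C,8\beta)\Delta^{-2}\log n$ we get $\P_\theta(U_n\ge x)\le(\tC+M)/f(n)$, whence \eqref{eq:wT}. \qed

\subsection{Proofs of Proposition \ref{prop:key} and Theorem \ref{th:main}}\label{sec:proofmain}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $A\ge1$ such that \eqref{eq:wT} holds in both $\theta$ and $\tth$, and let $C=3A$. For $s,n,N$ as in \eqref{eq:star}, set
$$m=\lfloor A\log N\rfloor,\qquad B=\{N-T_k(N)\le m\}.$$
In $\theta$, the complement of $B$ is $\{U_N>A\log N\}$. In $\tth$, the event $B$ implies $U_n\ge T_k(N)\ge N-m\ge2A\log n$. Hence
$$\P_\theta(B^c)\le A/f(N)\qquad\text{and}\qquad\P_{\tth}(B)\le A/f(n).$$

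To decide whether $B$ occurs, run the policy up to round $N$, and stop if it asks for an $(m+1)$-th pull outside arm $k$. This only involves the rewards appearing in $Z_m$, the rewards of arm $k$ and the seed. The last two have the same law in both environments, and $(\tp_\ell/p_\ell)\cdot\nu_\ell\le\tnu_\ell$, so that $\E_\theta[Z_m\IND_B]\le\P_{\tth}(B)$.

We now apply Jensen's inequality on $B$, and the Cauchy--Schwarz inequality with $\E_\theta Z_m^{2s}\le1$ on $B^c$:
$$h(s)^m=\E_\theta\big[(Z_m\IND_B)^s\big]+\E_\theta\big[Z_m^s\IND_{B^c}\big]\le\P_{\tth}(B)^s+\P_\theta(B^c)^{1/2}.$$
Since $h(s)\le1$ and $m\le C\log N$, this gives \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Suppose that a policy is $f$-w$\cT$. For large $n$, take $N=\lceil C\log n\rceil$ and $s=1/\log N$ in \eqref{eq:star}. By \eqref{eq:jensen},
$$0<e^{-CD}\le C\Big(e^{-\log f(n)/\log N}+f(N)^{-1/2}\Big).$$
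As $\log N\sim\log\log n$, the right-hand side tends to 0, a contradiction.

An $f$-w$\cR$ policy would be $g$-w$\cR$ for $g(n)=\min(f(n),n)$, hence $g$-w$\cT$ by Proposition \ref{prop:RT}. This has just been excluded, since $g$ is superpolylogarithmic.
\end{proof}

\subsection{Proof of Theorem \ref{th:converse}}

Necessity is Proposition \ref{prop:key}. Assume now \eqref{eq:star}. The number $h(1/2)$ is the product over $\ell\ne k$ of the integrals $\int\sqrt{p_\ell\tp_\ell}\,d(\nu_\ell+\tnu_\ell)\le1$. It is positive by (c), and smaller than 1 because $\nu_j\ne\tnu_j$. Taking $s=1/2$ and $N=n$ large in \eqref{eq:star} gives $f(n)\le4C^2h(1/2)^{-2C\log n}$. So there is $\beta>0$ with $f(n)\le n^\beta$ for all $n\ge2$. By Proposition \ref{prop:RT} and the finiteness of $\Theta$, it remains to check \eqref{eq:wT} in each environment.

Let $V$ be the number of integers $u\ge1$ for which $\hX_{j,u}$ lies on the wrong side of $\mu_k$. This means $\hX_{j,u}>\mu_k$ in $\theta$, and $\hX_{j,u}\le\mu_k$ in $\tth$. Put $\gamma=\min(\mu_k-\mu_j,\tmu_j-\mu_k)$. In both environments, Hoeffding's inequality gives $\P(V>x)\le\sum_{u>x}e^{-2\gamma^2u}$, so that
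\begin{equation}\label{eq:V}
\P\Big(V>\frac{\beta\log n}{2\gamma^2}\Big)=O(n^{-\beta})=O\big(1/f(n)\big).
\end{equation}
Each use of rule 2 or rule 3 increases $T_j$. Hence rule 2 is used at most $V$ times in $\theta$, and rule 3 at most $V$ times in $\tth$.

\medskip\noindent\emph{Environment $\tth$.}
Here $U_n\le T_k(n)+(K-1)(V+1)$. If $T_k(n)>C\log n$, rule 1 was used at some round $t>C\log n$, where $F(t)\ge f(n)$. Then $1/Z_r\ge f(n)$ for some $r$. Under $\P_{\tth}$, the sequence $(1/Z_r)_{r\ge0}$ is a nonnegative supermartingale started at 1, because its independent factors have mean at most 1. By Ville's inequality \citep{Vil39}, such a process ever reaches a level $y>0$ with probability at most $1/y$. Thus $\P_{\tth}(T_k(n)>C\log n)\le1/f(n)$, and \eqref{eq:wT} follows from \eqref{eq:V}.

\medskip\noindent\emph{Environment $\theta$.}
Fix a time $N\ge2$. We may assume $f(N)>1$, since \eqref{eq:wT} is otherwise trivial at that time. Let $S_N$ be the number of sweeps started by round $N$, so that $U_N\le V+(K-1)S_N$. If $S_N>m\ge1$, rule 1 did not fit at some round $t\le N$ with $r=m$. By Markov's inequality, for $0<s\le1/2$,
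$$\P_\theta(S_N>m)\le\P_\theta\big(Z_m>1/F(N)\big)\le F(N)^sh(s)^m.$$

First case: $F(N)\le N^{2\beta}$. Take $s=1/2$ and $m=\lceil2\beta\log N/|\log h(1/2)|\rceil$. The bound is at most $N^{-\beta}\le1/f(N)$.

Second case: $F(N)>N^{2\beta}$. Then $F(N)=f(n)$ for some $n$ with $C\log n\le N$, and $n>N$ because $n^\beta\ge f(n)$. Take $s=\log f(N)/\log f(n)$, which lies in $(0,1/2)$. We have $F(N)^s=f(N)$, and \eqref{eq:star} gives $h(s)^{C\log N}\le2Cf(N)^{-1/2}$. For $m=\lceil4C\log N\rceil$, the bound is at most $(2C)^4/f(N)$.

In both cases $m=O(\log N)$, and \eqref{eq:wT} follows from \eqref{eq:V}. \qed

\subsection{Proof of Corollary \ref{cor:three}}

\noindent(i) One direction is Theorem \ref{th:main}. For the other, assume $D=+\infty$. By Theorem \ref{th:converse}, it suffices to find a superpolylogarithmic $f$ that satisfies \eqref{eq:star}.

Let $\varphi(s)=(1-h(s))/s$, so that $h(s)\le e^{-s\varphi(s)}$ and $\varphi(1/2)>0$. For every $z\ge0$, the ratio $(1-z^s)/s$ increases to $-\log z$ as $s$ decreases to 0. By monotone convergence, $\varphi(s)$ increases to $D=+\infty$. When $\log\log n\ge4$, put
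$$\varepsilon_n=(\log\log n)^{-1/2},\qquad w_n=\min\big(\varphi(\varepsilon_n),\log\log n\big),\qquad f(n)=(\log n)^{w_n},$$
and put $f(n)=1$ for smaller $n$. As $w_n\to+\infty$, the function $f$ is superpolylogarithmic.

Let $\log n\le N\le n$, with $N$ at least a large constant $N_0$. If $s\le\varepsilon_n$, then
$$s\varphi(s)\log N\ge s\,w_n\log\log n=s\log f(n).$$
If $\varepsilon_n<s\le1/2$, then $s\ge(\log N)^{-1/2}$ and
$$s\varphi(s)\log N\ge\varphi(1/2)\sqrt{\log N}\ge(\log\log N)^2\ge\log f(N).$$
In both cases $h(s)^{\log N}\le f(n)^{-s}+f(N)^{-1/2}$. Hence \eqref{eq:star} holds with $C=\max(3,N_0/\log2)$.

\medskip\noindent(ii) By Theorem \ref{th:converse} and Proposition \ref{prop:RT}, we have to decide whether $f(n)=n^\beta$ satisfies \eqref{eq:star} for some $C$. Let $q=\P_\theta(Z_1>0)$, which is positive by (c). The absolute continuity condition is equivalent to $q=1$.

If $q<1$, the Cauchy--Schwarz inequality gives $h(s)\le\sqrt q$ for all $s\le1/2$. So \eqref{eq:star} holds as soon as $C\ge\max(3,\beta/|\log q|)$.

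If $q=1$, then $h(s)\to1$ as $s\to0$, by dominated convergence. Given $C$, fix $s$ with $h(s)^C\ge e^{-\beta/4}$, and take $N=\lceil C\log n\rceil$. The left-hand side of \eqref{eq:star} is at least $N^{-\beta/4}$, whereas the right-hand side is $O(N^{-\beta/2})$ as $n\to+\infty$. So \eqref{eq:star} fails. \qed

\begin{thebibliography}{16}

\bibitem[Audibert et~al.(2009)]{AMS09}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
\newblock Exploration-exploitation tradeoff using variance estimates in multi-armed bandits.
\newblock \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Auer et~al.(2002)]{AuCeFi02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
\newblock Finite-time analysis of the multiarmed bandit problem.
\newblock \emph{Machine Learning}, 47(2-3):235--256, 2002.

\bibitem[Bubeck et~al.(2013)]{BPR13}
S.~Bubeck, V.~Perchet, and P.~Rigollet.
\newblock Bounded regret in stochastic multi-armed bandits.
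\newblock In \emph{Conference on Learning Theory}, 2013. arXiv:1302.1611.

\bibitem[Chernoff(1952)]{Che52}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\newblock \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Fan and Glynn(2021)]{FG21}
L.~Fan and P.~W. Glynn.
\newblock The fragility of optimized bandit algorithms.
\newblock arXiv:2109.13595, 2021.

\bibitem[Garivier et~al.(2019)]{GMS19}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
\newblock Explore first, exploit next: the true shape of regret in bandit problems.
\newblock \emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kaufmann et~al.(2016)]{KCG16}
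E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
\newblock On the complexity of best-arm identification in multi-armed bandit models.
\newblock \emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[Lai and Robbins(1985)]{LaiRo85}
T.~L. Lai and H.~Robbins.
\newblock Asymptotically efficient adaptive allocation rules.
\newblock \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Panda and Agrawal(2026)]{PA26}
S.~Panda and S.~Agrawal.
\newblock Regret tail characterization of optimal bandit algorithms with generic rewards.
\newblock arXiv:2604.14876, 2026.

\bibitem[Pensia et~al.(2024)]{PJL24}
A.~Pensia, V.~Jog, and P.-L. Loh.
\newblock The sample complexity of simple binary hypothesis testing.
\newblock arXiv:2403.16981, 2024.

\bibitem[Salomon and Audibert(2011)]{SA11}
A.~Salomon and J.-Y. Audibert.
\newblock Robustness of anytime bandit policies.
\newblock arXiv:1107.4506, 2011.
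\newblock Conference version: Deviations of stochastic bandit regret, \emph{Algorithmic Learning Theory}, 2011.

\bibitem[Simchi-Levi et~al.(2023)]{SZZ23}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu.
\newblock Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk.
\newblock arXiv:2304.04341, 2023.

\bibitem[van Erven and Harremo\"es(2014)]{vEH14}
T.~van Erven and P.~Harremo\"es.
\newblock R\'enyi divergence and Kullback--Leibler divergence.
\newblock \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

\bibitem[Ville(1939)]{Vil39}
J.~Ville.
\newblock \emph{\'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{Wal45}
A.~Wald.
\newblock Sequential tests of statistical hypotheses.
\newblock \emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\end{thebibliography}

\end{document}
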